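# NEWTON'S METHOD FOR $ax+\sin x=b$ ALMOST NEVER DIVERGES TO INFINITY

Claude

*Autonomous unpublished manuscript*

**Abstract** — Khattri and Agarwal report that Newton's method diverges for $\cos^2x-x/5=0$ from starting points at which their derivative-free methods converge. We ask whether Newton's iterates for an equation of this type can tend to infinity with positive probability. For every real $a\ne0$ and all real $b$ outside a set of Hausdorff dimension less than one, we prove that almost every real Newton sequence for $ax+\sin x=b$ returns infinitely often to a bounded interval depending only on the equation. This includes Kepler's equation for every eccentricity and almost every mean anomaly. Neither exceptional set can be removed. For $0<|a|<2$ the divergent starting points have Hausdorff dimension one, and for certain equations they include intervals.

**2000 Mathematics Subject Classification:** 65H05, 37E05.

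**Keywords:** Newton method, non-linear equations, divergence, initialization, Kepler's equation, derivative-free, parameter exclusion.

## 1. Introduction

The Newton method for an equation $f(x)=0$ is

$$x_{n+1}=x_n-\frac{f(x_n)}{f'(x_n)},\qquad n=0,1,2,\ldots \tag{1.1}$$

Khattri and Agarwal [13, Table 3.4] compare it with a derivative-free family on $f(x)=\cos^2x-x/5$. Their method converges from all four starting points tested, while (1.1) is marked as divergent from three. We ask whether such failures can be actual escapes to infinity on a set of positive measure.

Method (1.1) is unaffected by affine changes of variable and by scaling of $f$. We therefore study

$$f(x)=ax+\sin x-b=0,\qquad a\neq0. \tag{1.2}$$

The test equation of [13] has $a=-1/5$ and $b=-1-\pi/10$. The equation $\cos x=x$ has $a=-1$. Kepler's equation with eccentricity $\epsilon>0$ has $a=-1/\epsilon$.

For Kepler's equation, large chaotic excursions of (1.1) were observed in [8, 15], and convergence is proved for suitably chosen starters [9]. Convergence almost everywhere is known for polynomials with only real simple zeros [3]. Under additional hypotheses it also holds in the complex plane for primitives of $Pe^Q$ with polynomials $P,Q$ [17]; see also [5]. Those Newton maps have finitely many critical points apart from the zeros of $f$. Newton maps commuting with a translation are studied in [1, 11], and they can have wandering domains [11]. Escaping sets are surveyed in [6].

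The Newton map of (1.2) has infinitely many critical points and no translation symmetry. An interval of starting points can travel to infinity by passing from one critical point to another, and this does happen (Section 3.2). Our aim is to show that for each $a$ and almost every $b$ no set of positive measure escapes. To our knowledge, this has not been proved before.

The proof adapts parameter exclusion and bound periods from Jakobson [12], Benedicks and Carleson [4], and Tsujii [16] to infinitely many critical points. It also uses hyperbolic times [2] and comparison with a random walk, a device familiar from interval dynamics [7].

## 2. Method and divergence analysis

For (1.2), the Newton map and its derivative are

$$N(x)=N_b(x)=\frac{x\cos x-\sin x+b}{a+\cos x},\qquad N'(x)=-\frac{f(x)\sin x}{(a+\cos x)^2}. \tag{2.1}$$

**Theorem 2.1.** *For every real $a\neq0$ there is a set $E_a\subset\mathbf R$ of Hausdorff dimension at most $1-10^{-5}$ with the following property. If $b\notin E_a$, there is $L=L(a,b)$ such that, for Lebesgue almost every $x_0\in\mathbf R$, the Newton sequence for (1.2) is defined for all $n$ and satisfies $|x_n|<L$ infinitely often.*

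The numerical constants are not optimized. We first show that, for most $b$, distant critical orbits do not pass too close to the singularities of the method. Almost every other distant orbit inherits this property. A random walk estimate and the Lebesgue density theorem then finish the proof.

### 2.1. Notation

Fix $a$ and a compact interval $J$ of values of $b$. Let $L$ be a sufficiently large positive integer multiple of $\pi$. Constants $C$, and those implied by $O$ and $\asymp$, depend only on $a$ and $J$. The letter $\eta$ denotes positive quantities depending only on $a,J,L$ that tend to zero as $L\to\infty$.

Let $\Sigma_0$ be the set of zeros of $\sin x\cos x\,(a+\cos x)$, and put

$$\Sigma=\Sigma_0\cap\{|x|\ge L\},\qquad \Omega=\{|x|\ge L\}\setminus\Sigma .$$

A *pole* is a zero of $a+\cos x$. A *critical point* will mean a point $c=k\pi\in\Sigma$ that is not a pole. We write $c_j=N^j(c)$. In particular,

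$$c_1=\frac{(-1)^kk\pi+b}{a+(-1)^k},\qquad |c_1|\asymp|c|. \tag{2.2}$$

Define

$$d(x)=\min\{1,\operatorname{dist}(x,\Sigma)\},\qquad \lambda(x)=\frac{|x\sin x|}{(a+\cos x)^2}.$$

The following facts hold for $x\in\Omega$ and $b\in J$.

**(F1)** We have $C^{-1}|x|d(x)\le\lambda(x)\le C|x|d(x)^{-3}$. If $|y-x|\le d(x)/2$, then $y\in\Omega$, $|N'(y)|\asymp\lambda(x)$, and $|N''(y)/N'(y)|\le C/d(x)$.

**(F2)** If $|N(x)|\ge L-1$, then $|N(x)|\ge C^{-1}|x\cos x|$.

**(F3)** If $|N(x)|\ge L-1$ and $\lambda(x)d(x)\le6$, then the point of $\Sigma$ nearest to $x$ is a critical point $c$, and $|N(x)-c_1|\le C\lambda(x)d(x)$.

Fact (F1) follows from (2.1), since $|f(x)|\asymp|x|$, the zeros of $a+\cos x$ are at most double, and $\pm L\in\Sigma$. For (F2), note that $x\cos x=O(1)$ implies $N(x)=O(1)$. Otherwise $x\cos x$ dominates the numerator of $N$.

For (F3), if the nearest point is a pole, then $\lambda(x)d(x)\ge|x|/C>6$. If it is a zero of the cosine, then $d(x)=O(1/|x|)$ and so $N(x)=O(1)$. It is therefore critical, and integration of $N'$ gives the bound.

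We use the integers

$$r(x)=\lfloor\log|x|\rfloor,\qquad h(x)=\lceil\log(2/d(x))\rceil,\qquad g(x)=\lfloor\log\lambda(x)\rfloor+C_0,$$

with $h=\infty$ on $\Sigma$. Thus $h\ge1$, and $e^{-h}\le d/2<e^{1-h}$ off $\Sigma$. The integer $C_0\ge1$, independent of $L$, is fixed so large that $g\ge r-h$ on $\Omega$, that $|N'(y)|\le e^{g(x)}$ in (F1), and that $|N(x)-c_1|\le e^{g(x)-h(x)}$ in (F3).

A *segment* is a piece of orbit $x_1,\dots,x_n$, $n\ge2$, with $x_1,\dots,x_{n-1}\in\Omega$ and $|x_n|\ge L-1$. Its *data* are the values $r_j,h_j,g_j$ of $r,h,g$ at $x_j$ for $j<n$, together with a chosen integer $1\le h_n\le h(x_n)$. From the data we compute

$$z_1=0,\qquad m_j=\max\{z_j,h_j\},\qquad z_{j+1}=\max\{m_j-g_j,0\}, \tag{2.3}$$

and we split

$$h_j=\kappa_j+\mu_j,\qquad \kappa_j=m_j-z_j,\qquad \mu_j=\min\{z_j,h_j\}.$$

Informally, nearby orbits have spread over a length $e^{-z_j}$ at time $j$. The part $\kappa_j$ of the approach to $\Sigma$ is a matter of chance, while $\mu_j$ is inherited from a critical orbit. Put

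$$T=\sum_{j<n}r_j,\qquad G=\sum_{j<n}g_j,\qquad H=\sum_{j\le n}h_j,\qquad K=\sum_{j\le n}\kappa_j,$$

where the sums start at $j=1$.

If $T+H\le Q$, then $n\le2Q/(\log L-1)$, and the data consist of at most $3n$ integers whose absolute values sum to at most $5Q$. For each $n$ and each $\varepsilon>0$, there are at most $e^{5\varepsilon Q}\big(\sum_{i\in\mathbf Z}e^{-\varepsilon|i|}\big)^{3n}$ such lists. Hence, for any fixed $C$,

$$\sum_{\text{data with }T+H\le Q}C^n\le e^{\eta Q}. \tag{2.4}$$

### 2.2. Orbits with prescribed data

**Lemma 2.1.** *Let $X\subset\mathbf R$ have diameter $O(1)$. Suppose that each $t\in X$ has an associated segment $x_1(t),\dots,x_n(t)$, all with the same data, and that $x_1(t)$ is affine with slope of modulus $\asymp1$. Write $\Delta_j=x_j(t)-x_j(t')$. Assume that, whenever $j<n$ and $|\Delta_i|\le e^{-h_i}$ for all $i\le j$,*

$$|\Delta_{j+1}|\asymp e^{g_j}|\Delta_j|, \tag{2.5}$$

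*where for $j=1$ an extra factor $\Gamma\ge1$ is allowed in either direction. Then $X$ can be covered by intervals of length $e^{-G-m_n}$ whose total length is at most $\Gamma^2C^ne^{-K}$.*

*Proof.* We construct successively finer partitions of $X$ such that $x_j$ varies by at most $e^{-m_j}$ on each class of stage $j$. In any interval of length $e^{-z_j}$, the points with $h\ge h_j$ can be covered by $C$ intervals of length $e^{-m_j}$. In particular, $C$ classes suffice at stage 1.

Suppose first that $\Gamma=1$. By (2.5), $x_{j+1}$ varies by at most $Ce^{g_j-m_j}$ on a class of stage $j$. Its range is covered by $Ce^{g_j-m_j+z_{j+1}}$ intervals of length $e^{-z_{j+1}}$, since the exponent is nonnegative by (2.3). Each interval gives at most $C$ classes of stage $j+1$. The final number of classes is thus at most

$$C^n\exp\sum_{j<n}(g_j-m_j+z_{j+1})=C^ne^{G+m_n-K}.$$

By the lower bound in (2.5), each has diameter at most $C^ne^{-G-m_n}$. For general $\Gamma$, the number and the diameter each acquire one factor $\Gamma$. Subdivision gives the stated cover. □

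### 2.3. Following a critical orbit

Call a critical point $c$ *deep* if $h(c_1)>0.7\,r(c)$. If in addition the point of $\Sigma$ nearest to $c_1$ is a critical point $c'$, we say that $c$ is *linked* to $c'$. Put $\sigma(c)=0$ if $c$ is linked, and $\sigma(c)=0.2$ otherwise.

We impose the following conditions on $b$, each for all critical points $c$.

**(P1)** $h(c_1)\le1.01\,r(c)$.

**(P2)** If $c$ is linked to $c'$, then $h(c'_1)\le r(c')/3$. In particular, $c'$ is not deep.

**(P3)** If $c$ is linked, then $|\partial c_2/\partial b|\ge|c|^{-0.01}$.

**(P4)** If $p\ge2$ and $c_1,\dots,c_{p-1}\in\Omega$, then

$$\sum_{j=1}^ph(c_j)\le0.99\sum_{j=0}^{p-1}r(c_j)-\sigma(c)\,r(c).$$

**Lemma 2.2.** *Suppose that (P1) and (P2) hold, and that (P4) holds for $p<n$. Then every segment of length $n$ satisfies*

$$H\le250K. \tag{2.6}$$

*If the segment is $c_1,\dots,c_n$ for a critical point $c$, and $r_0=r(c)$, then also*

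$$H\le1.05K+(0.99+\eta)T-(\sigma(c)+0.2)\,r_0. \tag{2.7}$$

*Proof.* Call an index $j<n$ *new* if $h_j>z_j$, and *free* if $z_{j+1}=0$. If $j$ is not new, then $z_j\ge1$, so $j\ge2$ and $j-1$ is not free. The non-free indices therefore split into maximal *periods* $\{t,\dots,t+p-1\}$ in which $t$ is the only new index.

At the start of a period we have $h_t>g_t$, and hence $\lambda(x_t)d(x_t)\le6$. By (F3), the point $u\in\Sigma$ nearest to $x_t$ is critical. Its iterates satisfy

$$|x_{t+i}-u_i|\le e^{-z_{t+i}},\qquad 1\le i\le p. \tag{2.8}$$

For $i=1$ this is (F3). For $1\le i<p$ we have $e^{-z_{t+i}}\le e^{-h_{t+i}}\le d(x_{t+i})/2$. Thus (F1) gives both $u_i\in\Omega$ and the next case of (2.8). It follows that

$$\mu_{t+i}\le h(u_i)+2\quad(1\le i\le p),\qquad |r(u_i)-r_{t+i}|\le1\quad(0\le i<p). \tag{2.9}$$

A *block* is a period or a single free index. With $\eta=5/(\log L-1)$, define its *surplus* as

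$$\sum_{j\in\text{block}}\big((0.99+\eta)r_j-\mu_{j+1}\big).$$

By (2.9), (P1) and (P4), a block starting at $t$ has surplus

- at least $0.99\,r_t$ if it is a free index;
- at least $0.2\,r_t$ if it is a period whose point $u$ is not deep;
- at least $0$ if it is a period with $p\ge2$;
- at least $-0.02\,r_t$ in every case.

Consider a block with negative surplus. It is a period $\{t\}$, its point $u$ is deep, and $\mu_{t+1}>0.99\,r_t$. By (2.8), $x_{t+1}$ and $u_1$ have the same nearest point in $\Sigma$. If the next block is a period, this point is critical and $u$ is linked to it, so it is not deep by (P2). Consequently, the next block, if there is one, has surplus at least $0.2\,r_{t+1}$. Since $r_{t+1}=r_t+O(1)$ by (2.2), it cancels the deficit.

For a non-free index, (2.3) and $g_j\ge r_j-h_j$ give

$$r_j\le z_j-z_{j+1}+2\kappa_j+\mu_j .$$

For a free index, $0\le z_j-z_{j+1}$. Let $B$ be the sum of $r_j$ over the non-free indices. Summation yields

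$$B+z_n\le2K+\sum_{j\text{ non-free}}\mu_j .$$

The term $\mu_{t+1}$ of a negative block occurs on the right only if the next block is a period, which cancels the deficit. The last sum is therefore at most $(0.99+\eta)B$, and

$$(0.01-\eta)B+z_n\le2K. \tag{2.10}$$

The surplus bounds also give $H-K=\sum\mu_j\le(1.01+\eta)B$. This proves (2.6).

Among all blocks, only the last can have an uncancelled deficit. In that case $0.99\,r_{n-1}<\mu_n\le z_n\le2K$ by (2.10), so the deficit is at most $0.05K$. The first block is never used for cancellation. If its surplus is $s_1$, we obtain

$$H\le1.05K+(0.99+\eta)T-s_1.$$

Now let $x_j=c_j$, so that $r_1=r_0+O(1)$. If index 1 is free, then $s_1\ge0.99\,r_1$. If it is not free and $c$ is linked, then $s_1\ge0.2\,r_1$ by (P2).

In the remaining case, the point nearest to $c_1$ is critical but $c$ is not linked. Then $h_1\le0.7\,r_0$ and $z_2\le2h_1-r_1\le0.4\,r_0+C$. If $n\ge3$ and index 2 is not new, then $r_2=r_0+O(1)$ and $z_3\le\max\{2z_2-r_2,0\}=0$. The first period thus has length one, and $s_1\ge0.99\,r_1-z_2\ge0.5\,r_0$.

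In every case $s_1\ge(\sigma(c)+0.2)r_0-C$. Absorbing $C$ into $\eta T$ proves (2.7). □

### 2.4. The exceptional equations

**Lemma 2.3.** *Let $s=1-10^{-5}$. The set $E(J,L)$ of $b\in J$ violating at least one of (P1)–(P4) has a cover by intervals $I$ for which $\sum|I|^s\to0$ as $L\to\infty$.*

*Proof.* For the first three conditions, consider the $O(R)$ critical points with a given value of $R=e^{r(c)}$.

*Condition (P1).* By (2.2), the failures lie in $O(R)$ intervals of length $R^{-1.01}$.

*Condition (P3).* For each $c$, the parameters for which it is linked lie in $O(1)$ intervals on which $c_1$ is within $CR^{-0.7}$ of a critical point. There $|N''(c_1)|\asymp R$ and $\partial_x\partial_bN=O(1)$. Since $c_1$ and $N$ are affine in $b$,

$$|\partial^2c_2/\partial b^2|\asymp R. \tag{2.11}$$

The failures again lie in $O(R)$ intervals of length $R^{-1.01}$.

*Condition (P2).* Put $\delta_1=R^{-0.7}$ and $\delta_2=R^{-1/3}$. At a failure, $c_1$ is within $C\delta_1$ of $c'=k'\pi$, and $c'_1$ is within $C\delta_2$ of $\xi+k''\pi$, where $\xi$ belongs to a fixed finite set. Write $\|\cdot\|$ for the distance to $\mathbf Z$, and let $m=k''-k'$. Applying (2.2) twice and subtracting gives

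$$\|b/\pi-ak'\|\le C_1\delta_1,\qquad \|am+\zeta\|\le C_1\delta_2,\qquad |k'|,|m|\le C_1R, \tag{2.12}$$

where $\zeta=(a\pm1)\xi/\pi$. Moreover, $m=\big((1\pm a)^{-1}-1\big)k'+O(1)$. Since $a\ne0$, each $m$ allows only $O(1)$ values of $k'$.

Choose a maximal set of integers $i$, $|i|\le C_1R$, whose multiples $ai$ are $3C_1\delta_2$-separated modulo 1. Let $\nu$ be its size. For fixed $\zeta$, the sums $i+m$, with $i$ in this set and $m$ as in (2.12), are all distinct. Hence there are $O(R/\nu)$ possible values of $m$, and the failures lie in $O(R/\nu)$ intervals of length $\delta_1$.

By maximality and the first inequality of (2.12), they also lie in $O(\nu\delta_2/\delta_1)$ intervals of length $\delta_1$. The smaller of the two counts is

$$O\big(\sqrt{R\delta_2/\delta_1}\big)=O(R^{41/60}).$$

These three conditions contribute $O(R^{1-1.01s}+R^{41/60-0.7s})$ to $\sum|I|^s$. Both exponents are negative, so the sum over $r(c)\ge\log L-1$ tends to zero.

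*Condition (P4).* Suppose that $b$ satisfies (P1)–(P3) but not (P4). Choose a failure with least length $p=n$ among all critical points. Let $c$ be its critical point, and put $r_0=r(c)$, $R=e^{r_0}$ and $S=r_0+T$.

Take for $h_n$ the least integer for which $H>0.99S-\sigma(c)r_0$. Minimality of $n$, or (P1) if $n=2$, gives $2\le h_n\le h(c_n)$. Thus $|c_n|\ge L-1$, and $c_1,\dots,c_n$ is a segment with $H\le S$. Lemma 2.2 applies. From (2.7) and (2.6), respectively,

$$K\ge1.13\,r_0-\eta S,\qquad K\ge0.003\,S.$$

Combining these with weights $0.95$ and $0.05$ gives

$$K\ge1.07\,r_0+10^{-4}S. \tag{2.13}$$

Fix $c$ and the data. Split the corresponding parameters into $O(1)$ sets $X$ according to the point of $\Sigma$ nearest to $c_1$ and, in the linked case, the sign of $\partial c_2/\partial b$. We verify (2.5) on $X$, by induction on $j$, with $\Gamma=R^{0.01}$. For $b,b'\in X$ as in Lemma 2.1,

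$$\Delta_{j+1}=\big[N_b(c_j(b))-N_b(c_j(b'))\big]+\frac{b-b'}{a+\cos c_j(b')}. \tag{2.14}$$

By (F1), the bracket has modulus $\asymp e^{g_j}|\Delta_j|$. Hence (2.5) holds, with uniform constants, whenever the bracket is at least twice the last term in modulus.

Let $j=1$. If $c$ is not linked, the ratio of these two terms is at least

$$C^{-1}\frac{|c_1\sin c_1|}{|a+\cos c_1|}\ge C^{-1}R^{0.3},$$

which suffices. If $c$ is linked, the last term is $O(|b-b'|)$, while $e^{g_1}\ge C^{-1}R^{-0.01}$ by (P1). This gives the upper bound in (2.5). The lower bound follows from (2.14) if $e^{g_1}$ exceeds a large constant. Otherwise it follows from (P3), because $\partial c_2/\partial b$ is monotone by (2.11) and has the same sign at $b$ and $b'$.

Let $2\le j<n$. By the induction hypothesis, the ratio of the two terms in (2.14) is at least

$$C^{-j}R^{-0.01}\prod_{i=1}^j|c_i\sin c_i|.$$

By (F2), $|c_j|\ge C^{-j}R\prod_{1\le i<j}|\cos c_i|$. Also, $|\sin c_i\cos c_i|\ge e^{-h_i}/C$. Using (P4) for $p=j$, we find that the ratio is at least

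$$C^{-j}\exp\Big(-0.01r_0+\sum_{i=0}^{j-1}r_i-\sum_{i=1}^jh_i\Big)\ge C^{-j}\exp\Big(0.01\sum_{i=1}^{j-1}r_i\Big)\ge2.$$

This completes the verification of (2.5).

Lemma 2.1 covers $X$ with total length at most $C^ne^{0.02r_0-K}$. We have $G\le T+3H+Cn\le5S$, and (2.3) gives $m_n\le2H\le2S$. The intervals therefore have length at least $e^{-7S}$.

The data and $S$ determine $r_0$, which leaves $O(e^{r_0})$ choices of $c$. By (2.4) and (2.13), the contribution of all failures with a given $S$ to $\sum|I|^s$ is at most

$$\exp\big((7\cdot10^{-5}-10^{-4}+\eta)S\big).$$

The sum over $S\ge\log L-1$ tends to zero. □

### 2.5. Return to a bounded interval

Let $A$ be the set of points whose whole forward orbit lies in $\Omega$. A *cell* is an interval $[2\pi k,2\pi(k+1))$, $k\in\mathbf Z$.

**Lemma 2.4.** *For every $b\in J$, the set $A$ fills a fraction at most $CL^{-1/7}$ of each cell.*

*Proof.* Let $\varphi(x)$ be this fraction for the cell $I$ containing $x$. Put $q(y)=\cos y/(a+\cos y)$ and $L'=L-2\pi$, and let $U$ be uniform on $[0,2\pi)$. We claim that

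$$\varphi(x)\le\mathbf E\,\varphi(xq(U))+C|x|^{-1/7},\qquad |x|>L'. \tag{2.15}$$

Set $\delta=|x|^{-1/7}$ and remove from $I$ the $\delta$-neighbourhood of $\Sigma_0$. This removes length $O(\delta)$. On each of the $O(1)$ remaining intervals $V$, we have $|q'|\ge\delta/C$ and $|q''/q'|\le C/\delta$. Furthermore, $N(y)-xq(y)$ and its derivative are $O(\delta^{-4})$.

Both $N$ and $xq$ are thus monotone on $V$, and they carry Lebesgue measure to measures with densities at most $C/(|x|\delta)$. Their images differ by end intervals of length $O(\delta^{-4})$. If $N(y)=xq(y')$, then $|y-y'|\le C\delta^{-5}/|x|$, so the two densities at this point have ratio $1+O(\delta^{-6}/|x|)=1+O(\delta)$.

Finally, the second density is constant up to a factor $1+O(\delta^{-2}/|x|)$ on each cell inside its support, and the two end cells have mass $O(\delta)$. Therefore

$$\int_V\mathbf 1_A(N(y))\,dy=\int_V\varphi(xq(y))\,dy+O(\delta).$$

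Since $N(A)\subset A$, this proves (2.15).

Let $Y_n=xq(U_1)\cdots q(U_n)$, with independent copies $U_i$ of $U$. On the unit circle $w=e^{iy}$ we have $|a+\cos y|=|w^2+2aw+1|/2$. Jensen's formula gives

$$\mathbf E\log|a+\cos U|\ge-\log2=\mathbf E\log|\cos U|.$$

Thus $\log|Y_n|$ is a nondegenerate random walk with nonpositive mean step. Such a walk is almost surely unbounded below [10, Ch. XII]. Hence $\tau=\min\{n:|Y_n|\le L'\}$ is almost surely finite, and $\varphi(Y_\tau)=0$. Iterating (2.15) up to time $\tau$ gives

$$\varphi(x)\le C\,\mathbf E\sum_{n<\tau}|Y_n|^{-1/7}. \tag{2.16}$$

By the strict Jensen inequality, there is $\Lambda\ge1$ with $\gamma=\mathbf E\min\{|q(U)|^{-1/7},\Lambda\}>1$. The function $W(x)=\min\{(L'/|x|)^{1/7},\Lambda\}$ satisfies $\mathbf E\,W(xq(U))\ge\gamma W(x)$ for $|x|>L'$. Consequently,

$$(\gamma-1)\,\mathbf E\sum_{n<\tau}W(Y_n)\le\Lambda.$$

Together with (2.16), this proves the lemma. □

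*Proof of Theorem 2.1.* Intersect the sets $E(J,L)$ over all sufficiently large $L$, and let $E_a$ be the union of these intersections over $J=[i,i+1]$, $i\in\mathbf Z$. Lemma 2.3 gives the dimension bound. For $b\notin E_a$, fix a large $L$ for which (P1)–(P4) hold. We show that $A$ has measure zero.

Let $x_1\in A$ range over a unit interval, and consider its initial segments with $h_n=h(x_n)$. Since $b$ is fixed, (2.5) holds with $\Gamma=1$ by (F1). If $H>T/4$, then (2.6) gives $T+H\le1250K$. By Lemma 2.1 and (2.4), the points having such a segment with $T+H=Q$ have measure at most $e^{(\eta-1/1250)Q}$. This is summable in $Q$. By the Borel–Cantelli lemma, almost every $x_1\in A$ satisfies $H\le T/4$ for all large $n$.

Fix such a point, and let $C_2$ be a large constant independent of $L$. The sums $\sum_{j<n}(r_j-2h_j-C_2)$ tend to infinity, so they attain a new maximum infinitely often. At each such $n$,

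$$\sum_{j=i}^{n-1}(r_j-2h_j-C_2)\ge0,\qquad 1\le i<n.$$

Put $\rho_i=2\pi\prod_{j=i}^{n-1}(C/\lambda(x_j))$, with $C$ from (F1). The preceding inequality gives $\rho_i\le2^{i-n}e^{-h_i}$ for $i<n$. By (F1), $N$ maps $[x_i-\rho_i,x_i+\rho_i]$ monotonically onto a set containing $[x_{i+1}-\rho_{i+1},x_{i+1}+\rho_{i+1}]$.

Since $\rho_n=2\pi$, some interval $I_n\ni x_1$ of length at most $2^{2-n}$ is mapped by $N^{n-1}$ bijectively onto the cell containing $x_n$. On $I_n$, the variation of $\log|(N^{n-1})'|$ is at most

$$C\sum_{i<n}\rho_i/d(x_i)\le C.$$

By Lemma 2.4, at least half of the cell lies outside $A$. As $N(A)\subset A$, a fixed positive fraction of $I_n$ lies outside $A$. Thus $x_1$ is not a density point of $A$, and $A$ has measure zero.

The map $N$ is meromorphic and nonconstant, so preimages of null sets under $N$ are null. Almost every orbit therefore avoids $A\cup\Sigma_0$. Such an orbit is defined for all $n$ and enters $(-L,L)$ infinitely often. □

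## 3. Examples

### 3.1. The divergent starting points

If $|a|>2$, then $|N(x)|\le|x|/(|a|-1)+C$, and no orbit tends to infinity. For $|a|<2$, the null set in Theorem 2.1 is large in dimension.

**Proposition 3.1.** *If $0<|a|<2$, then for every $b$ the set of $x_0$ with $|x_n|\to\infty$ has Hausdorff dimension one.*

*Proof.* We use McMullen's estimate [14, Proposition 2.2]. It concerns nested finite families of disjoint compact intervals, in which generation $n+1$ fills at least a fixed fraction $\vartheta>0$ of each interval of generation $n$. If the intervals of generation $n$ have length at most $\ell_n\to0$, the limit set has dimension at least $1-\limsup n|\log\vartheta|/|\log\ell_n|$.

Since $\sup|q|>1$, there is a compact interval $V$ disjoint from $\Sigma_0$ on which $|q|\ge1+2\varepsilon$ for some $\varepsilon>0$. For $x\in V+2\pi\mathbf Z$ with $|x|$ large,

$$|N(x)|\ge(1+\varepsilon)|x|,\qquad |N'(x)|\asymp|x|,\qquad |N''(x)/N'(x)|\le C.$$

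Start with one distant translate of $V$. Let generation $n$ consist of the subintervals of generation $n-1$ that $N^n$ maps onto translates of $V$ by $2\pi\mathbf Z$. Uniform expansion gives bounded distortion, and hence a fixed $\vartheta$. The geometric growth of the iterates gives $\ell_n\le Ce^{-n^2/C}$. The limit set has dimension one, and all its points escape. □

### 3.2. Equations with intervals of divergence

Let $b=0$ and $a=-1+1/m$, where $m$ is an integer with $|m|\ge2$. If $X\in2\pi\mathbf Z\setminus\{0\}$, then $N(X)=mX$ and $N'(X)=0$. By (2.1),

$$|N(X+u)-mX|\le C|X|u^2$$

for small $|u|$. For large $|X|$, the interval $|x-X|\le1/(C|mX|)$ is therefore mapped into the corresponding interval about $mX$. All its points diverge to infinity.

The choice $m=2$ gives $\sin x=x/2$. The choice $m=-2$ gives Kepler's equation with eccentricity $2/3$ and mean anomaly zero. Thus Theorem 2.1 is false without the set $E_a$.

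### 3.3. Robustness of the derivative-free family

For the family of [13] with a fixed parameter $\beta$, the same question has an elementary answer. One step is

$$w=x-\beta f(x),\qquad \Phi=\frac{f(x)-f(w)}{x-w},\qquad y=x-\frac{f(x)}{\Phi},$$

$$x^+=y-\frac{f(y)}{\Phi}\big(1+t_1+\alpha_1t_1^2+t_2+\alpha_2t_2^2\big),$$

where $t_1=f(y)/f(x)$ and $t_2=f(y)/f(w)$.

Let $f(x)=ax+p(x)$ with $p$ bounded, and suppose that $a\beta\ne0,1$. As $|x|\to\infty$, we have $\Phi=a+O(1/|x|)$, and hence $y=O(1)$. Since $f(w)=(1-a\beta)f(x)+O(1)$, both $t_1$ and $t_2$ are $O(1/|x|)$. Therefore

$$x^+=-p(y)/a+O(1/|x|).$$

For $\cos^2x-x/5$, one step from any sufficiently distant point lands within $O(1/|x|)$ of $[0,5]$. The family thus returns to a bounded interval at once. By Theorem 2.1, Newton's method also returns almost surely for $\cos^2x-x/5=v$, for all $v$ outside a set of dimension less than one.

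Theorem 2.1 asserts recurrence, which is weaker than convergence to a root. It does not decide whether one prescribed right-hand side, such as $v=0$, is exceptional.
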